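# Optimal Dimension-Free Work Bounds for Multigrid Methods in Nonconvex Elliptic Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the work needed to find a point with gradient norm at most $\epsilon$ of a nonconvex functional that can be evaluated only on nested Galerkin subspaces. The functional is bounded below, has bounded derivatives of orders $2$ to $p+1$, is strongly convex in directions orthogonal to the coarsest subspace, and is regular enough to give discretization error $O(h)$. An evaluation at mesh size $h$ costs $h^{-\gamma}$. For $\gamma>2-2/p$, the optimal work, with constants independent of the dimension of the coarsest subspace, is
$$\Theta\big(\epsilon^{-\gamma}+\epsilon^{-p(2+\gamma)/(2p-1)}\big).$$
A deterministic first-order multigrid method that is given the constants of the class attains this bound. The lower bound uses a coarsest subspace of dimension polynomial in $1/\epsilon$, and it holds for randomized methods that see derivatives of all orders. In this model, optimization costs a bounded number of fine grid evaluations if and only if $2/\gamma+1/p\le 1$. For $p=1$, coarse grids save at most a constant factor. For $p\ge2$ and $2\le\gamma\le3$, every deterministic first-order method that never returns to a coarser grid loses a power of $1/\epsilon$.

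**Key words.** nonconvex optimization, multigrid method, mesh refinement, oracle complexity, lower bounds

**AMS subject classifications.** 65K05, 65N55, 65Y20, 90C26, 90C60

## 1. Introduction.

Many large optimization problems are obtained from
$$\min_{x\in\mathcal V}\ \mathcal F(x),\tag{1.1}$$
where $\mathcal V$ is a Hilbert space, by restricting $\mathcal F$ to finite element spaces $\mathcal V_0\subset\mathcal V_1\subset\cdots$. For linear elliptic equations, full multigrid reaches discretization accuracy for the price of a few fine grid residual evaluations [4]. Multigrid optimization aims at the same efficiency for (1.1). Building on Nash's first-order coherent coarse models [14], Wen and Goldfarb [20] proposed a line search multigrid method and analyzed its global convergence for nonconvex functionals. In their experiments, its full multigrid version was faster than mesh refinement, which visits the levels once from coarse to fine. Both were faster than working on the finest level alone. Their analysis does not account for these gains, and it leaves three questions. How much can coarse levels save on a nonconvex problem? When is full multigrid efficiency possible? Is it necessary to return to coarse levels at all?

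For convex problems a good deal is known. Subspace correction methods and variants of the full approximation scheme converge at mesh-independent rates under strong convexity [9, 18]. For linear problems, one-way methods can already have optimal complexity [2]. Weissmann, Wilson, and Zech [19] remove a logarithmic factor from the cost of linearly convergent methods by raising the level during the iteration. Paing and Jacot [15] show that convex optimization costs as much as one accurate gradient when accuracy is sufficiently expensive.

For nonconvex problems, the standard worst-case bounds say that a multilevel method is no worse than its single-level counterpart. Gratton, Sartenaer, and Toint [11] prove an $O(\epsilon^{-2})$ iteration bound, and a recent Riemannian method has the same order [17]. Calandra, Gratton, Riccietti, and Vasseur [6] obtain $O(\epsilon^{-(p+1)/p})$ with $p$th-order models. These results assume little about the hierarchy, and they allow every iteration to take place on the finest level.

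In this paper, we answer the three questions in the setting of [20], where the level functions are restrictions of $\mathcal F$. We assume that $\mathcal F$ is bounded below and has bounded derivatives of orders $2$ to $p+1$. We also assume that it is strongly convex orthogonally to $\mathcal V_0$, and that solutions of its Euler–Lagrange equation with coarse right-hand sides can be approximated to order $h$. On $\mathcal V_0$ it may be nonconvex, and its critical points may be degenerate. An evaluation at mesh size $h$ costs $h^{-\gamma}$ coarsest-level evaluations, so $\gamma=d$ for linear elements in $d$ space dimensions.

For $\gamma>2-2/p$, we prove that the optimal dimension-free work for reaching $\|\nabla\mathcal F(x)\|\le\epsilon$ is of order
$$\epsilon^{-\gamma}+\epsilon^{-p(2+\gamma)/(2p-1)}.\tag{1.2}$$
Here *dimension-free* means that the constants do not depend on $\dim\mathcal V_0$. The lower bound takes this dimension to be large. The first term in (1.2) is the cost of one evaluation on a grid fine enough to represent the answer, and the second is the cost of nonconvexity. The first term dominates exactly when
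$$\frac2\gamma+\frac1p\le1.\tag{1.3}$$
In three dimensions, therefore, four bounded derivatives are necessary and sufficient for full multigrid efficiency. In two dimensions it is approached but not reached. For $p=1$, the smoothness assumed in the nonconvex analysis of [20], no method improves on steepest descent on the finest level by more than a constant factor. We also prove larger lower bounds for mesh refinement. They show that returning to coarse levels is necessary for optimality when $p\ge2$ and $2\le\gamma\le3$, at least among deterministic first-order methods.

Several ingredients are borrowed. Keeping fine grid corrections fixed for many coarse steps is Brandt's frozen-$\tau$ technique [5]. We split the correction by levels as in multilevel Monte Carlo [10], and Ishikawa [13] delays the fine terms of such a splitting under an assumed decay of their Lipschitz constants. Confining the nonlinear search to a coarse space is the principle of two-grid methods [21]. The downward half of our cycle acts as an adjoint error correction [16]. Our hard instances adapt the chains of Carmon, Duchi, Hinder, and Sidford [7, 8] and the link-masking device of Arjevani et al. [1]. What we add is the sharp rate at which smoothness alone makes the levels consistent, a cycle that realizes this rate without logarithmic loss, and a way to hide the links of a chain in the discretization error of a Galerkin hierarchy.

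Section 2 describes the model and the method. Section 3.1 contains the upper bound, section 3.2 the lower bounds, and section 3.3 their consequences. Section 4 treats localization and implementation. Section 5 verifies the assumptions for two problems, one of which is the nonconvex test problem of [20].

Norms of derivatives are operator norms, and $^*$ denotes the adjoint. Unless stated otherwise, $C$ and $c$ are positive constants that depend only on $\gamma$ and on the class parameters $p$ and $M$ introduced below.

## 2. A multigrid method with frozen corrections.

### 2.1. A framework for measuring work.

A *hierarchy* is a strictly increasing sequence of finite-dimensional subspaces $\mathcal V_\ell$, $\ell\geq 0$, of a real Hilbert space $\mathcal V$. Let $P_\ell$ be the orthogonal projection onto $\mathcal V_\ell$, and put
$$h_\ell=2^{-\ell},\qquad \mathcal Z=\mathcal V_0^\perp,\qquad \mathcal Z_\ell=\mathcal V_\ell\cap\mathcal Z,\qquad Q_\ell=P_\ell-P_0 .$$
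The index $\ell=\infty$ refers to $\mathcal V$ itself. The level-$\ell$ function is $f_\ell=\mathcal F|_{\mathcal V_\ell}$, so $\nabla f_\ell=P_\ell\nabla\mathcal F$. An *evaluation on level $\ell$* returns $f_\ell(x)$ and $\nabla f_\ell(x)$ at a chosen $x\in\mathcal V_\ell$. It costs $h_\ell^{-\gamma}$, where $\gamma>0$ is fixed. The *work* of a run is the total cost of its evaluations.

**Definition 2.1.** Let $p\ge1$ be an integer and $M\ge2$. The class $\mathcal C(p,M)$ consists of all $\mathcal F\in C^{p+1}(\mathcal V)$ with the following properties.

- **(A1)** $\mathcal F(0)-\inf\mathcal F\le M$, and $\|D^j\mathcal F(x)\|\le M$ for all $x$ and $2\le j\le p+1$.
- **(A2)** $D^2\mathcal F(x)[z,z]\ge\|z\|^2/M$ for all $x\in\mathcal V$ and $z\in\mathcal Z$.
- **(A3)** If $\nabla\mathcal F(x)\in\mathcal V_0$ and $\mathcal F(x)\le\mathcal F(0)+1$, then $\|x-P_\ell x\|\le Mh_\ell$ for all $\ell$.

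Condition (A2) expresses ellipticity. It follows from a Gårding inequality once the coarsest mesh resolves the lower-order terms. Condition (A3) is a regularity estimate. Section 4.1 shows how to obtain these conditions from bounds that hold only on bounded sets.

**Definition 2.2.** An algorithm *solves* $\mathcal C(p,M)$ with work $W$ if, for every $\mathcal F$ in the class, it spends at most $W$ and, with probability at least $2/3$, returns $x\in\mathcal V$ with $\|\nabla\mathcal F(x)\|\le\epsilon$. It may depend on the hierarchy and on $p,M,\gamma,\epsilon$. It is *one-way* if the level of its evaluations never decreases.

Mesh refinement and cascadic multigrid are one-way, whatever solver and stopping rule they use on each level. Three exponents will occur throughout:
$$\alpha=2-\frac1p,\qquad \beta=2-\frac2p,\qquad \theta=\frac{2+\gamma}{\alpha}.\tag{2.1}$$
Note that $2\alpha-\beta=2$.

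### 2.2. The algorithm.

For $y\in\mathcal V_0$ and $0\le\ell\le\infty$, condition (A2) allows us to define
$$u_\ell(y)=\operatorname*{argmin}_{x\in y+\mathcal Z_\ell}\mathcal F(x),\qquad \phi_\ell(y)=\mathcal F(u_\ell(y)).\tag{2.2}$$
We write $u=u_\infty$ and $\phi=\phi_\infty$. Since $\phi_0=f_0$,
$$\nabla\phi_K=\nabla f_0+\sum_{\ell=1}^K(\nabla\phi_\ell-\nabla\phi_{\ell-1}).\tag{2.3}$$
The method descends on $\phi$ using (2.3). It recomputes the $\ell$th difference only after $y$ has moved a level-dependent distance.

Let $\psi=f_j-\langle v,\cdot\rangle$ for some $v\in\mathcal V_j$. A *sweep* on $\psi$ consists of $\nu=\lceil 2M^2\rceil$ smoothing steps $x\leftarrow x-M^{-1}Q_j\nabla\psi(x)$. Suppose that $s$ sweeps lead from $x$ to $x'$, and let $x^*$ minimize $\psi$ on $x+\mathcal Z_j$. Then $x'-x\in\mathcal Z_j$ and
$$\begin{aligned}\|x'-x^*\|&\le4^{-s}\|x-x^*\|,\\ \|Q_j\nabla\psi(x')\|&\le4^{-s}\|Q_j\nabla\psi(x)\|,\\ \|x'-x\|&\le M\|Q_j\nabla\psi(x)\|.\end{aligned}\tag{2.4}$$
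Indeed, each step multiplies $x-x^*$ and $Q_j\nabla\psi(x)$ by operators of the form $I-\bar A/M$, where $\bar A$ is an averaged Hessian compressed to $\mathcal Z_j$. These operators have norm at most $1-M^{-2}$. The last inequality follows by summing the step lengths.

Algorithm 1 approximates $\nabla\phi_\ell(y)$. It makes a full multigrid pass upward and then passes the residual down through Nash's coarse models.

---

**Algorithm 1.** $\mathrm{Cycle}(y,\ell,s)$. If $\ell=0$, return $\nabla f_0(y)$. Otherwise:

*Step 1.* Set $x_0=y$. For $j=1,\dots,\ell$, obtain $x_j$ from $x_{j-1}$ by one sweep on $f_j$.

*Step 2.* Obtain $x_\ell'$ from $x_\ell$ by $s$ sweeps on $f_\ell$, and set $g_\ell=\nabla f_\ell(x'_\ell)$.

*Step 3.* For $j=\ell-1,\dots,1$, let $\psi_j=f_j-\langle\nabla f_j(x_j)-P_jg_{j+1},\cdot\rangle$. Obtain $x_j'$ from $x_j$ by one sweep on $\psi_j$, and set $g_j=\nabla\psi_j(x_j')$.

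*Step 4.* Return $g_0=P_0g_1$.

---

The work of this cycle is at most $C(1+s)h_\ell^{-\gamma}$. In Algorithm 2, $L=M+M^3$, and $c_0=c_0(p,M)\in(0,1)$ is a small constant fixed in the proof of Theorem 3.4.

---

**Algorithm 2.** Multigrid with frozen corrections, for $\epsilon\in(0,1]$.

*Step 1.* Set $\eta=c_0\epsilon$ and $y=0$. Let $K$ and $N$ be the smallest levels with $h_K^\alpha\le\eta$ and $h_N\le\eta$. For $0\le\ell\le K$, set
$$r_\ell=\eta\,h_\ell^{-\beta}(K-\ell+1)^{-2},\qquad s_\ell=2(K-\ell).$$

*Step 2.* For each $\ell\in\{1,\dots,K\}$ such that $y_\ell$ is undefined or $\|y-y_\ell\|>r_\ell$, set $y_\ell=y$ and
$$\tau_\ell=\mathrm{Cycle}(y,\ell,s_\ell)-\mathrm{Cycle}(y,\ell-1,s_{\ell-1}).$$

*Step 3.* Set $g=\nabla f_0(y)+\sum_{\ell=1}^K\tau_\ell$. If $\|g\|>\epsilon/2$, set $y\leftarrow y-g/L$ and go to Step 2.

*Step 4.* Run Step 1 of Algorithm 1 from $y$ up to level $N$, and return $x_N$.

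---

Between updates of the $\tau_\ell$, the method performs steepest descent on $f_0$ plus a linear term. Levels above $K$ are visited only once.

## 3. Complexity analysis.

### 3.1. The upper bound.

Throughout this subsection, $\mathcal F\in\mathcal C(p,M)$.

**Lemma 3.1.** *For $0\le\ell\le\infty$, the map $u_\ell$ is $C^p$, and $\|D^ju_\ell\|\le C$ for $1\le j\le p$. With $U=Du_\ell(y)$ and $A=D^2\mathcal F(u_\ell(y))$,*
$$P_0U=I,\qquad Q_\ell AU=0,\qquad\nabla\phi_\ell=\nabla f_\ell(u_\ell)\in\mathcal V_0,\qquad D^2\phi_\ell=U^*AU,\tag{3.1}$$
*and $\|D^2\phi_\ell\|\le L$.*

*Proof.* The point $u_\ell(y)\in y+\mathcal Z_\ell$ is characterized by $Q_\ell\nabla\mathcal F(u_\ell(y))=0$. By (A2), the operator $Q_\ell A$ on $\mathcal Z_\ell$ has an inverse of norm at most $M$. The implicit function theorem shows that $u_\ell$ is $C^p$. One differentiation gives $Q_\ell AU=0$ and $\|U\|\le1+M^2$.

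For $j\ge2$, the derivative $D^ju_\ell$ takes values in $\mathcal Z_\ell$. Differentiating $j$ times expresses $Q_\ell A\,D^ju_\ell$ through lower derivatives of $u_\ell$ and through $D^i\mathcal F$ with $3\le i\le j+1$. The bounds follow by induction.

Finally, $U-I$ maps into $\mathcal Z_\ell$. Hence $\nabla\phi_\ell=P_0\nabla\mathcal F(u_\ell)=\nabla f_\ell(u_\ell)$ and $D^2\phi_\ell=P_0AU=U^*AU$. □

Let $S=\{y\in\mathcal V_0:\phi(y)\le\mathcal F(0)\}$, which contains $0$. Since $\inf\phi=\inf\mathcal F$ and $\nabla\phi$ is $L$-Lipschitz, we have $\|\nabla\phi\|^2\le2LM$ on $S$. Hence there is $\rho=\rho(M)\in(0,1]$ such that $\phi\le\mathcal F(0)+1$ within distance $2\rho$ of $S$.

The next lemma shows that, for $p\ge2$, smoothness makes the reduced gradients converge faster than the discretization error. No regularity of an adjoint problem is assumed.

**Lemma 3.2.** *Let $y$ be within distance $\rho$ of $S$, let $j$ be finite, and let $j\le\ell\le\infty$. Then, at $y$,*
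$$\|u_\ell-u_j\|\le Ch_j,\qquad\|(I-P_j)Du_\ell\|\le Ch_j^{\alpha-1},\tag{3.2}$$
$$\|\nabla\phi_j-\nabla\phi\|\le Ch_j^\alpha,\qquad\|D^2\phi_j-D^2\phi\|\le Ch_j^\beta.\tag{3.3}$$

*Proof.* 1. Put $h=h_j$ and $e=u_j-u$, which takes values in $\mathcal Z$. Within distance $2\rho$ of $S$, condition (A3) applies to $u$. Since $\nabla\mathcal F(u)\perp\mathcal Z$ and $P_ju(y)\in y+\mathcal Z_j$,
$$\frac{\|e\|^2}{2M}\le\phi_j-\phi\le\mathcal F(P_ju)-\mathcal F(u)\le\frac M2\|u-P_ju\|^2.$$
Thus $\|e\|\le M^2h$. Applying this on levels $j$ and $\ell$ proves the first inequality in (3.2) on this larger neighborhood.

2. For a real function $w\in C^p[0,t]$ and $0\le i\le p$, we have the Landau–Kolmogorov inequality
$$|w^{(i)}(0)|\le C\big(t^{-i}\max|w|+t^{p-i}\max|w^{(p)}|\big).$$
It follows from Taylor's formula and the equivalence of norms on polynomials of degree less than $p$.

Let $b$ be either $e$ or $(I-P_j)u_\ell=(I-P_j)(u_\ell-u_j)$. For unit vectors $v,v'$, apply the inequality to $w(s)=\langle v',b(y+sv)\rangle$ with $t=\rho h^{1/p}$. By part 1 and Lemma 3.1,
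$$\|D^ib(y)[v,\dots,v]\|\le Ch^{1-i/p},\qquad0\le i\le p.\tag{3.4}$$
The case $i=1$ gives the second inequality in (3.2).

3. For $p=1$, (3.3) follows from (3.1) and (3.2). Let $p\ge2$. Because $\langle\nabla\mathcal F(u),e\rangle=0$,
$$\phi_j-\phi=\int_0^1(1-s)\,D^2\mathcal F(u+se)[e,e]\,ds.$$
Differentiating once in $y$ bounds the gradient by $C(\|e\|^2+\|e\|\|De\|)\le Ch^\alpha$.

If $p\ge3$, we may differentiate twice in a unit direction $v$. By (3.4), the result is bounded by
$$C\big(\|e\|^2+\|e\|\|De\|+\|De\|^2+\|e\|\|D^2e[v,v]\|\big)\le Ch^\beta.$$
This bounds the symmetric operator $D^2\phi_j-D^2\phi$.

If $p=2$, let $A=D^2\mathcal F(u)$ and $A_j=D^2\mathcal F(u_j)$. By (3.1), $(De)^*A\,Du=0$, and so
$$D^2\phi_j-D^2\phi=(Du_j)^*(A_j-A)Du_j+(De)^*A\,De.$$
Both terms are $O(h)$, and $\beta=1$ in this case. □

The upward pass of Algorithm 1 has error $O(h_\ell)$. Reducing this to $O(h_\ell^\alpha)$ by further smoothing would cost a logarithmic factor. The downward pass avoids that cost.

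**Lemma 3.3.** *Let $y\in S$. In Algorithm 1, $\|x_j-u(y)\|\le Ch_j$ for all $j$, and*
$$\|\mathrm{Cycle}(y,\ell,s)-\nabla\phi_\ell(y)\|\le C4^{-s}h_\ell^\alpha.$$

*Proof.* 1. The case $\ell=0$ is immediate, so let $\ell\ge1$. By (2.4) and (3.2),
$$\|x_j-u_j\|\le\tfrac14\big(\|x_{j-1}-u_{j-1}\|+Ch_{j-1}\big).$$
Since $x_0=u_0$, induction gives $\|x_j-u_j\|\le Ch_j$, and the first claim follows.

Put $\delta=4^{-s}h_\ell$ and $q_j=\|Q_jg_j\|$. Then $\|x'_\ell-u_\ell\|\le C\delta$, and hence $q_\ell\le C\delta$. For $1\le j<\ell$ we have $\nabla\psi_j(x_j)=P_jg_{j+1}$, so (2.4) yields
$$q_j\le q_{j+1}/4,\qquad\|x_j'-x_j\|\le Mq_{j+1}.$$
Therefore $q_j\le C4^{j-\ell}\delta$, and both $x_j$ and $x_j'$ lie within $Ch_j$ of $u_\ell$.

2. Let $U$ and $A$ be as in Lemma 3.1. Suppose that $j\le\ell$, that $x,x'\in\mathcal V_j$ lie within $Ch_j$ of $u_\ell$, and that $z=x'-x\in\mathcal Z_j$. We claim that
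$$\|U^*(\nabla f_j(x')-\nabla f_j(x))\|\le Ch_j^{\alpha-1}\|z\|.\tag{3.5}$$
Write the difference of gradients as $P_j\bar Az$, where $\bar A$ is the Hessian averaged over the segment. Since $U^*Az=0$,
$$U^*P_j\bar Az=U^*(\bar A-A)z-((I-P_j)U)^*\bar Az.$$
We have $\|\bar A-A\|\le Ch_j^{\alpha-1}$. For $p\ge2$ this follows from the bound on $D^3\mathcal F$, and for $p=1$ it holds because $\alpha=1$. The second term is bounded by (3.2). This proves (3.5).

3. By (3.1), $U^*$ is the identity on $\mathcal V_0$. Applying (3.5) to $x_\ell'$ and $u_\ell$ gives
$$\|U^*g_\ell-\nabla\phi_\ell\|\le Ch_\ell^{\alpha-1}\delta.$$
For $0\le j<\ell$, with the convention $x_0'=x_0$,
$$g_j-g_{j+1}=\nabla f_j(x'_j)-\nabla f_j(x_j)-(I-P_j)g_{j+1},$$
and $\|(I-P_j)g_{j+1}\|\le q_{j+1}$. Hence (3.5) and (3.2) give
$$\|U^*(g_j-g_{j+1})\|\le Ch_j^{\alpha-1}q_{j+1}\le C2^{j-\ell}h_\ell^{\alpha-1}\delta.$$
Summing over $j$ and using $U^*g_0=g_0$ completes the proof. □

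**Theorem 3.4.** *Let $p\ge1$, $M\ge2$, and $\gamma>2-2/p$. For every hierarchy, every $\mathcal F\in\mathcal C(p,M)$, and every $\epsilon\in(0,1]$, Algorithm 2 returns a point with $\|\nabla\mathcal F(x_N)\|\le\epsilon$ and $\mathcal F(x_N)<\mathcal F(0)+1$. Its work is at most $C(\epsilon^{-\gamma}+\epsilon^{-\theta})$, where $C$ depends only on $p,M,\gamma$.*

*Proof.* 1. Minimality of $K$ gives $h_K>\eta^{1/\alpha}/2$. Thus $r_\ell\le4\eta^{1-\beta/\alpha}\le\rho$ if $c_0$ is small.

Suppose that all iterates so far lie in $S$. Since $4^{-s_\ell}h_\ell^\alpha\le4^{\ell-K}\eta$, Lemma 3.3 shows that $\tau_\ell$ differs from $\nabla(\phi_\ell-\phi_{\ell-1})(y_\ell)$ by at most $C4^{\ell-K}\eta$. After Step 2, the segment from $y_\ell$ to $y$ has length at most $r_\ell$, so (3.3) holds along it. From (2.3) and (3.3) we obtain
$$\|g-\nabla\phi(y)\|\le Ch_K^\alpha+C\sum_{\ell=1}^K\big(4^{\ell-K}\eta+h_\ell^\beta r_\ell\big)\le C\eta\le\epsilon/8,\tag{3.6}$$
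again for small $c_0$.

2. If $\|g\|>\epsilon/2$, the error in (3.6) is at most $\|g\|/4$. Therefore
$$\phi(y-g/L)\le\phi(y)-\frac{\|g\|^2}{4L}\le\phi(y)-\frac\epsilon8\,\|g/L\|.$$
By induction, all iterates lie in $S$. There are at most $16LM\epsilon^{-2}$ steps, and their total length $\Lambda$ is at most $8M/\epsilon$.

3. At termination, $\|\nabla\mathcal F(u(y))\|=\|\nabla\phi(y)\|\le5\epsilon/8$. By Lemma 3.3, $\|x_N-u(y)\|\le C\eta$, and this difference lies in $\mathcal Z$. For small $c_0$ it follows that $\|\nabla\mathcal F(x_N)\|\le\epsilon$ and $\mathcal F(x_N)\le\phi(y)+C\eta^2<\mathcal F(0)+1$.

4. The correction $\tau_\ell$ is computed at most $1+\Lambda/r_\ell$ times, each time with work at most $C(K-\ell+1)h_\ell^{-\gamma}$. Because $\gamma>\beta$, the total is at most
$$C\sum_{\ell=1}^K(K-\ell+1)^3\big(h_\ell^{-\gamma}+\epsilon^{-2}h_\ell^{\beta-\gamma}\big)\le C\big(h_K^{-\gamma}+\epsilon^{-2}h_K^{\beta-\gamma}\big)\le C\epsilon^{-\theta}.$$
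The last step uses $h_K\asymp\epsilon^{1/\alpha}$ and $2\alpha-\beta=2$. Step 3 costs $O(\epsilon^{-2})$ in all, and $\theta>2$. Step 4 costs $O(\epsilon^{-\gamma})$. □

### 3.2. Lower bounds.

We now show that the rates in Lemma 3.2 cannot be exploited any further, and that one-way methods cannot exploit them fully.

**Theorem 3.5.** *Let $p\ge1$, $M\ge2$, and $\gamma>0$. There are $c,\epsilon_0>0$ and a polynomially bounded function $m_0$ with the following property. Suppose that $\epsilon\le\epsilon_0$, that $\dim\mathcal V_0\ge m_0(1/\epsilon)$, and that an algorithm solves $\mathcal C(p,M)$ with work $W$. Then:*

1. *$W\ge c(\epsilon^{-\gamma}+\epsilon^{-\theta})$.*
2. *If the algorithm is one-way, then $W\ge c\,\epsilon^{-(p+1)/p-\gamma/\alpha}$.*
3. *If it is one-way and deterministic, then $W\ge c\,\epsilon^{-8/5-\gamma/\alpha}$.*

*Parts 1 and 2 remain true if an evaluation returns all derivatives of $f_\ell$ at the chosen point. Part 3 concerns values and gradients only.*

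Fix two nondecreasing $C^\infty$ functions $\chi$ and $\sigma$. The function $\chi$ equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. The function $\sigma$ is odd, equals the identity on $[-1,1]$, is constant on $[2,\infty)$, and satisfies $|\sigma|\le2$.

The first lemma constructs a functional whose reduced function is a multiple of a prescribed $G$, up to a constant, while all levels below $K$ see $G-h_K^2E$ instead.

**Lemma 3.6.** *Let $K\ge1$, $h=h_K$, $r=h^{1/p}$, and $B\ge4$. Suppose that $G,E\in C^\infty(\mathcal V_0)$ satisfy*
$$G(0)-\inf G\le B,\qquad\|D^jG\|\le B\ \ (2\le j\le p+1),\qquad\|D^jE\|\le Br^{-j}\ \ (0\le j\le p+1).\tag{3.7}$$
*Fix a unit vector $\hat e\in\mathcal V_K\cap\mathcal V_{K-1}^\perp$. For $y\in\mathcal V_0$ and $z\in\mathcal Z$, put $b(y)=h\sqrt{2a(2B-E(y))}$ and*
$$\mathcal F(y+z)=a\big(G(y)-h^2E(y)\big)+\tfrac12\|z\|^2-r\,\sigma\big(\langle\hat e,z\rangle/r\big)\,b(y).\tag{3.8}$$
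*There is $a=a(p,B)>0$ for which $\mathcal F\in\mathcal C(p,2)$ and*
$$\|\nabla\mathcal F(y+z)\|\ge\tfrac a4\|\nabla G(y)\|.\tag{3.9}$$
*On levels below $K$, the last term of (3.8) vanishes.*

*Proof.* In this proof $C$ may depend on $B$. Since $B\le2B-E\le3B$, we have $\|D^jb\|\le C\sqrt a\,hr^{-j}$ for $0\le j\le p+1$. The $j$th derivative of the last term of (3.8) is thus bounded by $C\sqrt a\,hr^{1-j}$. This is at most $C\sqrt a$ for $j\le p+1$, because $h=r^p$. Also $h^2r^{-j}\le1$ for these $j$.

For small $a$, the derivatives of $\mathcal F-\frac12\|z\|^2$ of orders $2$ to $p+1$ are therefore bounded by $1/2$. This proves (A2) and the derivative bounds in (A1).

For small $a$ we also have $0<b\le h\le r$. Then $z=b(y)\hat e$ is stationary in $z$, so
$$u(y)=y+b(y)\hat e,\qquad\phi=a(G-h^2E)-\tfrac12b^2=aG-2aBh^2.$$
Condition (A3) follows from $b\le h$. Moreover, $\mathcal F(0)-\inf\mathcal F\le4aB\le2$ for small $a$.

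For $x=y+z$, condition (A2) gives $\|x-u(y)\|\le2\|\nabla\mathcal F(x)\|$. Since $\|D^2\mathcal F\|\le3/2$, we obtain $a\|\nabla G(y)\|=\|\nabla\mathcal F(u(y))\|\le4\|\nabla\mathcal F(x)\|$. The last assertion holds because $\hat e\perp\mathcal V_{K-1}$. □

For $G$ we use a variant of the chain in [7]. Define
$$H(s,t)=\chi(-s)(2-\sigma(t))-\chi(s)(2+\sigma(t)),\qquad\Phi(\xi)=\sum_{i=1}^TH(\xi_{i-1},\xi_i),$$
where $\xi\in\mathbb R^T$ and $\xi_0=1$. We have $|H|\le4$, and $H$ vanishes with all its derivatives when $|s|\le1/2$. Both partial derivatives of $H$ are nonpositive, and $\partial_tH=-1$ when $|s|\ge1\ge|t|$.

Each variable occurs in at most two terms of $\Phi$. Hence $\|\nabla\Phi\|\le C_0\sqrt T$ for an absolute constant $C_0\ge1$, and $\|D^j\Phi\|$ is bounded independently of $T$ for each $j\ge2$.

Let $X:\mathbb R^T\to\mathcal V_0$ have orthonormal columns $X_i$. Put
$$R=16C_0\sqrt T,\qquad\pi(w)=\frac{w}{\sqrt{1+\|w\|^2/R^2}},\qquad\Gamma(w)=\Phi(X^*\pi(w))+\tfrac18\|w\|^2.$$

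**Lemma 3.7.** *We have $\Gamma(0)-\inf\Gamma\le8T$. For each $j\ge2$, $\|D^j\Gamma\|$ is bounded independently of $T$ and $\dim\mathcal V_0$. If $\xi=X^*\pi(w)$ satisfies $|\xi_T|<1$, then $\|\nabla\Gamma(w)\|>1/2$.*

*Proof.* The first claim follows from $|\Phi|\le4T$. By scaling, $\|D^j\pi\|\le C_jR^{1-j}$ for $j\ge1$. The second claim then follows from the chain rule and $\|\nabla\Phi\|\le R/16$.

With $\kappa=(1+\|w\|^2/R^2)^{-1/2}$ and $\pi=\pi(w)$,
$$\nabla\Gamma(w)=\kappa\big(I-\pi\pi^*/R^2\big)X\nabla\Phi(\xi)+w/4.$$
If $\|w\|\ge R/2$, this vector has norm at least $R/8-R/16\ge1$. Otherwise $\kappa\ge2/\sqrt5$. Let $i$ be the first index with $|\xi_i|<1$. Then $\partial_i\Phi(\xi)\le-1$, and $w=\pi/\kappa$ gives
$$\langle X_i,\nabla\Gamma(w)\rangle\le-\kappa+\frac1{32}+\frac1{4\kappa}<-\frac12.\qquad\square$$

The next function, modeled on [1], isolates the link of the chain that is about to be reached. Define
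$$\Sigma_i(\xi)=\sum_{j=i}^T\chi(2|\xi_j|),\qquad\Psi(\xi)=\sum_{i=1}^T\big(1-\chi(\Sigma_i(\xi))\big)H(\xi_{i-1},\xi_i).$$

**Lemma 3.8.** *We have $|\Psi|\le4$, and each derivative of $\Psi$ is bounded independently of $T$. On the open set where $|\xi_j|<1/4$ for all $j>n$, the functions $\Phi$ and $\Psi$ depend only on $\xi_1,\dots,\xi_{n+1}$, and $\Phi-\Psi$ depends only on $\xi_1,\dots,\xi_n$.*

*Proof.* The $i$th term of $\Psi$ vanishes with all its derivatives unless $|\xi_{i-1}|>1/2$ and $|\xi_j|<1/2$ for all $j\ge i$. At any point this holds for at most one $i$. It therefore suffices to bound the derivatives of $\Sigma_i$ on the set $\{\Sigma_i\le1\}$.

The derivatives of order at least two are diagonal and bounded. For the gradient, note that $k(t)=\chi(2|t|)$ is nonnegative and has a bounded second derivative. Hence $k'^2\le Ck$, which gives $\|\nabla\Sigma_i\|^2\le C\Sigma_i\le C$.

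On the stated open set, the terms with $i\ge n+2$ vanish in both $\Phi$ and $\Psi$. No $\Sigma_i$ depends on $\xi_j$ with $j>n$. Finally, $\Sigma_{n+1}=0$, so the terms with $i=n+1$ cancel in $\Phi-\Psi$. □

*Proof of Theorem 3.5.* Since $\mathcal C(p,2)\subset\mathcal C(p,M)$, we may take $M=2$.

1. *The term $\epsilon^{-\gamma}$.* Choose $N\ge1$ with $\epsilon<h_N\le2\epsilon$, and a unit vector $\hat e\in\mathcal V_N\cap\mathcal V_{N-1}^\perp$. The two functionals $\frac12\|x\pm h_N\hat e\|^2$ belong to the class and agree on $\mathcal V_{N-1}$. Their sets of acceptable outputs are disjoint. Thus $W\ge h_N^{-\gamma}$.

2. *Choice of level.* The remaining constructions satisfy (3.7) with a constant $B$ that depends only on $p$. Let $a$ be given by Lemma 3.6, and let $K$ be the largest level with $ah_K^\alpha\ge8\epsilon$. For small $\epsilon$ we have $K\ge1$. Write $h=h_K$ and $r=h^{1/p}$, so that $h^\alpha=h^2/r\asymp\epsilon$.

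By (3.9), an output $x$ is unacceptable if $y=P_0x$ satisfies
$$\|\nabla G(y)\|>h^\alpha/2.\tag{3.10}$$
Call an evaluation *fine* if its level is at least $K$.

3. *Instances for parts 1 and 2.* For a link width $\lambda\in[h^{\alpha/p},r]$, put
$$T=\lceil(h^\alpha\lambda)^{-1}\rceil,\qquad G(y)=h^\alpha\lambda\,\Gamma(y/\lambda),\qquad\xi(y)=X^*\pi(y/\lambda).$$
Since $h^\alpha\lambda^{1-j}\le1$ for $j\le p+1$, Lemma 3.7 shows that $G$ satisfies (3.7). It also shows that (3.10) holds whenever $|\xi_T(y)|<1$.

For part 1, take $\lambda=r$ and $E(y)=\Psi(\xi(y))$. Then $T=h^{-2}$, and $E$ satisfies (3.7) by Lemma 3.8. Moreover,
$$G(y)-h^2E(y)=h^2\big[(\Phi-\Psi)(\xi(y))+\tfrac18\|y/r\|^2\big].\tag{3.11}$$
Thus the levels below $K$ do not see the next link, at any position along the chain.

For part 2, take $\lambda=h^{\alpha/p}$ and $E(y)=-\sigma(\lambda\xi_1(y)/r)$. Then $T\ge\lambda^{-(p+1)}\ge\lambda^{-2}$, so $\lambda R\ge1$. For $j\geq1$, the $j$th derivative of $y\mapsto\lambda\xi_1(y)$ is bounded by $C_j(\lambda R)^{1-j}\le C_j$. Hence $E$ satisfies (3.7). Where all $|\xi_j|<1/4$, we have $\Phi(\xi)=-2-\xi_1$ and $h^2E=-h^\alpha\lambda\xi_1$. Therefore
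$$G(y)-h^2E(y)=h^\alpha\lambda\big(-2+\tfrac18\|y/\lambda\|^2\big)\tag{3.12}$$
on that set. Thus the levels below $K$ do not see the first link.

Let $\mathcal F^{[n]}$ be defined by the same formulas as $\mathcal F$, with the columns $X_j$, $j>n$, replaced by zero. Call $x$ *$n$-small* if $|\xi_j(P_0x)|<1/4$ for all $j>n$. Lemma 3.8, (3.11), and (3.12) give two facts about an $n$-small point with $n<T$.

- Near the point, $\mathcal F=\mathcal F^{[n+1]}$.
- Near the point and on levels below $K$, $\mathcal F=\mathcal F^{[n]}$. This holds for every $n$ in part 1, and for $n=0$ in part 2.

4. *Random rotation.* Suppose that $W<Th^{-\gamma}$. The algorithm then makes at most $W$ evaluations, and fewer than $T$ of them are fine. Let $m=\dim\mathcal V_0$, and draw $X$ uniformly among the matrices with orthonormal columns.

Run the algorithm against the following simulated oracle. When $n$ fine evaluations have been answered, answer a fine evaluation using $\mathcal F^{[n+1]}$ and any other evaluation using $\mathcal F^{[n]}$. Abort if the algorithm is about to exceed the work $W$ or, in part 2, to move to a coarser level. In part 2, evaluations that are not fine then occur only when $n=0$.

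Consider any step of the simulation. The event that the counter equals $n$ at this step, and the point chosen on that event, depend only on the algorithm's random seed and on $X_1,\dots,X_n$. Given these, each $X_j$ with $j>n$ is uniform on the unit sphere of a subspace of dimension $m-n$. Since $\|\pi\|\le R$, Chebyshev's inequality bounds the conditional probability of $|\xi_j|\ge1/4$ by $16R^2/(m-T)$.

Hence every evaluated point and the output are $n$-small, for the current $n$, except with probability at most
$$16R^2T(Th^{-\gamma}+1)/(m-T).$$
This is less than $1/3$ once $m$ exceeds a suitable polynomial in $1/\epsilon$.

Outside the exceptional event, the two facts above show by induction that the simulation coincides with the true run on $\mathcal F$. In particular, it is not aborted. The output then has $|\xi_T|<1/4$ and is unacceptable by (3.10). Averaging over $X$, we find an instance on which the algorithm fails with probability greater than $2/3$, a contradiction.

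Thus $W\ge Th^{-\gamma}$. In part 1 this is $h^{-2-\gamma}\asymp\epsilon^{-\theta}$. In part 2 it is at least $c\,\epsilon^{-(p+1)/p-\gamma/\alpha}$.

5. *The instance for part 3.* We use the following consequence of [8, Lemmas 2 and 3 and Observation 2]. For $\mu\in(0,1]$ and $T=\lceil\mu^{-2}\rceil$, there is a $C^\infty$ function $J\ge0$ on $\mathbb R^{T+1}$ with these properties.

- $J(0)\le21$, and $\nabla J(0)=(-\mu,0,\dots,0)$.
- Each derivative of order at least two is bounded independently of $\mu$.
- If $\xi$ is supported on the first $n$ coordinates, then $\nabla J(\xi)$ is supported on the first $n+1$.
- $\|\nabla J(\xi)\|>\mu^{5/4}/4$ whenever $\xi_T=\xi_{T+1}=0$.

In the notation of [8], $J(\xi)=\mu\bar f_{T,\mu,\mu^{-1/2}}(\xi/\sqrt\mu)$.

Choose $\mu^{5/4}=2h^\alpha$, so that $T\asymp\epsilon^{-8/5}$. Let $X$ now have $T+2$ orthonormal columns, and write $X^*y=(t,\xi)\in\mathbb R\times\mathbb R^{T+1}$. Put
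$$G=J(\xi)+\mu(1-\chi(t))\sigma(\xi_1)-2\chi(t)+\tfrac14h^\alpha(t-2)^2,\qquad E=-\sigma(t/r).$$
These functions satisfy (3.7). For $t<1$,
$$\partial_tG=-\chi'(t)\big(2+\mu\sigma(\xi_1)\big)+\tfrac12h^\alpha(t-2)<-h^\alpha/2.$$
For $t\ge1$, we have $\nabla_\xi G=\nabla J$. Hence (3.10) holds whenever $\xi_T=\xi_{T+1}=0$.

At $(t,\xi)=0$, the gradient of $G-h^2E$ vanishes. If $(t,\xi)$ is supported on its first $n\ge0$ coordinates, then $\nabla G$ and $\nabla E$ are supported on the first $n+1$.

6. *A resisting oracle.* Suppose that $W<Th^{-\gamma}$ and $\dim\mathcal V_0\ge Th^{-\gamma}+T+4$. We choose $X$ during the run. Evaluations that are not fine come first, and we answer them as if $X^*y=0$. These answers do not involve $X$.

At the $n$th fine evaluation, choose $X_n$ orthogonal to the earlier columns and to all points evaluated so far, including the current one. The answer then depends only on $X_1,\dots,X_n$, provided that later columns are also orthogonal to these points. At the end, choose the remaining columns orthogonal to all evaluated points and to the output.

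All answers are consistent with the resulting $\mathcal F$. Fewer than $T$ evaluations were fine, so the output has $\xi_T=\xi_{T+1}=0$ and is unacceptable. Hence $W\ge Th^{-\gamma}\geq c\,\epsilon^{-8/5-\gamma/\alpha}$. □

Sharper single-level first-order lower bounds have recently been obtained by Zhou [22]. We have not tried to use them in part 3, and we do not claim that the exponents in parts 2 and 3 are optimal.

### 3.3. The threshold for multigrid efficiency.

Let $W^*(\epsilon)$ be the supremum, over all hierarchies, of the infimum of the work with which $\mathcal C(p,M)$ can be solved.

**Corollary 3.9.** *Fix $p\ge1$, $M\ge2$, and $\gamma>0$, and let $\epsilon\to0$.*

1. *If $\gamma>2-2/p$, then $W^*(\epsilon)\asymp\epsilon^{-\gamma}+\epsilon^{-p(2+\gamma)/(2p-1)}$.*
2. *$W^*(\epsilon)=O(\epsilon^{-\gamma})$ if and only if $2/\gamma+1/p\le1$.*
3. *If $p=1$, steepest descent on a single level has work of the optimal order $\epsilon^{-2-\gamma}$.*
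4. *If $p\ge2$ and $2\le\gamma\le3$, deterministic first-order one-way algorithms need work at least $\epsilon^{-c}W^*(\epsilon)$ in the worst case over hierarchies, for some $c>0$. The same is true of all one-way algorithms if $p\ge2$, $\gamma>2-2/p$, and $2/\gamma+1/p\ge1$.*

*Proof.* Part 1 combines Theorems 3.4 and 3.5. For part 2, note that (1.3) is equivalent to $\theta\le\gamma$ and implies $\gamma>2$. When (1.3) fails, Theorem 3.5 applies without any restriction on $\gamma$.

For part 3, take $h_N\asymp\eta=c_0\epsilon$. In $O(\epsilon^{-2})$ steps, steepest descent on $f_N$ finds $x$ with $\|\nabla f_N(x)\|\le\eta$ and $\mathcal F(x)\le\mathcal F(0)$. Then $y=P_0x\in S$, and (A2) and (3.2) give $\|x-u(y)\|\le C\eta$. Since $\nabla\mathcal F(u(y))\in\mathcal V_0$, it follows that $\|(I-P_N)\nabla\mathcal F(x)\|\le C\eta$. Thus $\|\nabla\mathcal F(x)\|\le\epsilon$ for small $c_0$.

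For part 4, if $p\ge2$ then $2/\alpha<(p+1)/p<8/5$. Both one-way exponents therefore exceed $\theta$. For $\gamma\le3$ we also have $8/5+\gamma/\alpha>8/5+\gamma/2>\gamma$. Under the hypotheses of the last assertion, $\theta\ge\gamma$. □

**Table 3.1.** *Exponents of $1/\epsilon$ in the worst-case work. The one-way rows are lower bounds for deterministic first-order methods. Single-level steepest descent has the upper bound $2+\gamma$.*

| | $p=1$ | $p=2$ | $p=3$ | $p\to\infty$ |
|---|---|---|---|---|
| $\gamma=2$, optimal | $4$ | $8/3$ | $12/5$ | $2$ |
| $\gamma=2$, one-way | $4$ | $44/15$ | $14/5$ | $13/5$ |
| $\gamma=3$, optimal | $5$ | $10/3$ | $3$ | $3$ |
| $\gamma=3$, one-way | $5$ | $18/5$ | $17/5$ | $31/10$ |

**Remark 3.10.** The proofs explain the gap. A level with $h^\alpha\asymp\epsilon$ is needed to see gradients of size $\epsilon$. A one-way method must reach that level, and may then face a long descent with no cheaper level available. Algorithm 2 evaluates that level only $O(\epsilon^{-2p/(2p-1)})$ times. For $p\ge2$ this is fewer than the $\epsilon^{-(p+1)/p}$ evaluations that one-way methods of any order need there.

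## 4. Practical issues.

### 4.1. Functionals with local bounds.

Polynomial energies do not satisfy (A1) globally. The following proposition removes this difficulty. In it and in section 5, constants may depend on the functional and on the hierarchy.

**Proposition 4.1.** *Let $\mathcal F\in C^\infty(\mathcal V)$. Suppose that $\mathcal F$ and each of its derivatives are bounded on bounded sets, and that $\{\mathcal F\le\mathcal F(0)+1\}$ is bounded. Let $|\cdot|$ be a continuous seminorm, and let $\Pi_j$ be bounded projections onto $\mathcal V_j$ such that $\sup\{|z|:\|z\|\le1,\ \Pi_jz=0\}\to0$. Assume the following.*

- **(G)** *On every ball, there are $\mu,\lambda>0$ such that $D^2\mathcal F(x)[v,v]\ge\mu\|v\|^2-\lambda|v|^2$.*
- **(R)** *For every $j$ and every ball, the points $x$ of the ball at which $D\mathcal F(x)$ vanishes on $\ker\Pi_j$ satisfy $\operatorname{dist}(x,\mathcal V_\ell)\le Ch_\ell$, uniformly in $x$ and $\ell$.*

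*After discarding finitely many levels, passing to an equivalent inner product, and changing $\mathcal F$ outside a ball, we obtain a functional that lies, for every $p$, in some class $\mathcal C(p,M_p)$. Near the output of Algorithm 2, it coincides with $\mathcal F$.*

*Proof.* Choose $b$ such that $\{\mathcal F\le\mathcal F(0)+1\}\subset\{\|x\|^2<b\}$, and set
$$\widetilde{\mathcal F}(x)=\mathcal F(x)+\chi\Big(\frac{\|x\|^2}{4b}\Big)\big(\mathcal F(0)+2-\mathcal F(x)\big)+\kappa\int_0^{\|x\|^2}\chi\Big(\frac t{2b}\Big)dt.$$
This equals $\mathcal F$ where $\|x\|^2\le b$ and exceeds $\mathcal F(0)+1$ elsewhere. It is bounded below, and each of its derivatives of order at least two is bounded.

The sum of the first two terms equals $\mathcal F$ where $\|x\|^2\le2b$, and its Hessian is bounded. The last term is convex, with Hessian at least $2\kappa I$ where $\|x\|^2\ge2b$. For large $\kappa$, therefore, (G) holds for $\widetilde{\mathcal F}$ on all of $\mathcal V$ with one pair $\mu,\lambda$.

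Choose $j$ such that $\lambda|z|^2\le\frac\mu2\|z\|^2$ on $\ker\Pi_j$. Make $\mathcal V_j$ the coarsest level, and use the squared norm $\|\Pi_jv\|^2+\|v-\Pi_jv\|^2$. Then $\mathcal Z=\ker\Pi_j$, so (A2) holds, and (R) gives (A3). The last assertion follows because the output satisfies $\widetilde{\mathcal F}(x_N)<\mathcal F(0)+1$. □

### 4.2. Arithmetic cost.

Our theorems count evaluations. In an implementation, gradients are stored as linear functionals, and $P_j$ acts on them by ordinary restriction. The smoothing step as written requires a Gram matrix solve on level $j$. The analysis, however, uses only (2.4), and any constant may replace $M$ in the last inequality there. These estimates also hold, with a larger $\nu$, for gradient steps with a uniformly spectrally equivalent preconditioner on $\mathcal Z_j$. Such a preconditioner is obtained by composing a multilevel preconditioner [3] on both sides with the projection onto $\mathcal Z_j$. Only the coarsest Gram matrix then has to be inverted.

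## 5. Examples.

In both examples, the meshes are obtained by uniform shape-regular refinement, and $\Pi_j$ is the $L^2$ projection. If $D\mathcal F(x)$ vanishes on $\ker\Pi_j$, then $D\mathcal F(x)=(q,\cdot)_{L^2}$ for some $q\in\mathcal V_j$. Since $\mathcal V_j$ is finite-dimensional, $q$ is bounded in every norm when $x$ ranges over a ball. We use $H^2$ regularity of the Dirichlet Laplacian on convex domains [12].

### 5.1. Quartic energies in three dimensions.

Let $\Omega\subset\mathbb R^3$ be a convex polyhedron, let $\mathcal V=H_0^1(\Omega;\mathbb R^k)$, and let
$$\mathcal F(u)=\int_\Omega\tfrac12|\nabla u|^2+\mathcal W(u)-g\cdot u .$$
Here $g\in L^2$, and $\mathcal W$ is a polynomial of degree at most four that is bounded below. This includes the Ginzburg–Landau energy without magnetic field and the one-constant Landau–de Gennes energy. We use linear elements, so $\gamma=3$, and we let $|\cdot|$ in Proposition 4.1 be the $L^2$ norm.

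The functional is a coercive continuous polynomial on $\mathcal V$. On a ball, the potential contributes at most $C\|v\|_{L^4}^2$ to the Hessian in absolute value. Since $H^1$ embeds compactly in $L^4$, this gives (G). In (R) we have $-\Delta u=q+g-\nabla\mathcal W(u)$. The right-hand side is bounded in $L^2$ because $H^1\subset L^6$. Thus $u$ is bounded in $H^2$, which gives (R).

Taking $p=3$ in Theorem 3.4, we obtain $\|D\mathcal F(u)\|_{H^{-1}}\le\epsilon$ with work $O(\epsilon^{-3})$. This is the cost of a bounded number of evaluations at mesh size $\epsilon$. Neither a good starting point nor a nondegenerate critical point is required.

### 5.2. A parameter identification problem.

The nonconvex test problem of [20] is
$$\mathcal F(u,c)=\int_\Omega10^{-3}c^2+(u-u_0)^2+(\Delta u-cu)^2,\qquad\Omega=(0,1)^2,$$
with $u_0$ smooth. We pose it on $\mathcal V=(H^2\cap H_0^1)\times L^2$. In place of the finite differences used in [20], we take $C^1$ biquadratic splines for $u$ and continuous bilinear elements for $c$, both vanishing on $\partial\Omega$. Thus $\gamma=2$. Below, $\|\cdot\|_2$ is the $L^2$ norm, $|(v,k)|=\|v\|_2$, and $w=\Delta u-cu$.

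The functional is a continuous polynomial. On a sublevel set, $c$, $u$, and $w$ are bounded in $L^2$. Agmon's inequality $\|u\|_\infty^2\le C\|u\|_2\|\Delta u\|_2$, together with $\|\Delta u\|_2\le\|w\|_2+\|c\|_2\|u\|_\infty$, then bounds $\|\Delta u\|_2$.

Half the Hessian in the direction $(v,k)$ equals
$$10^{-3}\|k\|_2^2+\|v\|_2^2+\|\Delta v-ku-cv\|_2^2-2\int_\Omega wkv .$$
On a ball, this is at least $\mu(\|\Delta v\|_2^2+\|k\|_2^2)-C\|v\|_\infty^2$ for some $\mu>0$. Agmon's inequality now gives (G).

For (R), write $q=2(q_1,q_2)$ and $F=cw-u+u_0+q_1$. The Euler–Lagrange equations are
$$10^{-3}c=wu+q_2,\qquad\int_\Omega w\,\Delta v=\int_\Omega Fv\quad\text{for all }v\in H^2\cap H_0^1.$$
On a ball, $F$ is bounded in $L^1$. The Green function has a logarithmic singularity, so $\|v\|_\infty\le C\|\Delta v\|_{L^{4/3}}$. By duality, $w$ is bounded in $L^4$. Then $c$ is bounded in $L^4$, $F$ in $L^2$, and $w$ in $H^2\cap H_0^1$. It follows that $c$ and $\Delta u=w+cu$ are bounded in $H_0^1$. Expansion in sine series bounds $u$ in $H^3$, and (R) follows from standard approximation estimates.

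Theorem 3.4 therefore applies for every $p$, with $\theta=4p/(2p-1)$. For every $\delta>0$, an $\epsilon$-stationary point can be found with work $O(\epsilon^{-2-\delta})$. An $O(\epsilon^{-2})$ iteration bound on the finest level gives only $O(\epsilon^{-4})$.

## 6. Discussion.

For the class $\mathcal C(p,M)$, the value of a Galerkin hierarchy is governed by the smoothness of the functional. With a Lipschitz gradient alone, the hierarchy gives no worst-case gain. Further derivatives make the levels agree in curvature, and under (1.3) this pays for the whole nonconvex search. In two and three dimensions, a deterministic first-order method can collect the full gain only by returning to coarse levels.

The results have several limits. The lower bounds concern black-box algorithms and coarse spaces whose dimension grows with $1/\epsilon$. They do not exclude faster methods for a fixed functional, or methods that inspect its integrand. We have not determined the optimal exponent for $\gamma\le2-2/p$. Integrands that are not quadratic in the highest derivatives generally fail to be $C^2$ on the energy space, and are not covered. Finally, Algorithm 2 is designed for the worst case and has not been tested numerically. It uses $p$ and $M$ to fix its steps and radii. It would be useful to attain (1.2) with these chosen by a line search that, like the one in [20], compares each iterate with the point where the current coarse model was built.
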